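# Half a Nat per Dimension: The Bitrate of Wide One-Hidden-Layer Decoders on Random Superposition Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A *sparse autoencoder* reads features from a superposition code with one layer of neurons, and the usual remedy for poor performance is a wider layer. We determine what this remedy can achieve on a random code. In our model, $N$ binary features are independently active with probability $k/N$, where $k=N^\theta$ and $0<\theta<1$, and are stored with Rademacher codewords. A decoder has one hidden layer and a linear output, is judged by squared error, and may depend arbitrarily on the dictionary. As $N\to\infty$, there is a sharp threshold at $2\ln 2\approx1.39$ dimensions per bit. Above it, one matched-filter neuron explains almost all the variance of its feature. Below it, for some $\gamma>0$, no network with width and weights at most $\exp(N^\gamma)$ explains more than a polynomially small fraction of the variance of any feature. We find the exponent of this fraction, and a single neuron attains it. The same limit holds for a class of incoherent dictionaries, including some whose noiseless codes can be decoded in polynomial time at any fixed bitrate.

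## 1. Introduction

A common hypothesis in interpretability is that an activation vector has the form $x=Fy$, where $y$ is a long, sparse vector of features. The matrix $F$ is the dictionary, its columns are codewords, and $x$ is a **superposition code**. Sparse autoencoders (SAEs) try to expose $y$ by passing $x$ through a single wide layer (Cunningham et al., 2023; Gao et al., 2024).

(Anonymous) proposed judging such "one-step estimates" by their **bitrate**, the entropy of $y$ per dimension of $x$. In that paper's experiments, thresholded matched filters needed at least 2.7 dimensions per bit for exact recovery, while matching pursuit needed about 1.3. The paper ends by suggesting that codes carrying around one bit per dimension may be out of reach for SAEs altogether.

The failure of matched filters does not establish this. An SAE can learn other encoder weights, and it can have many more latents than there are features. It can split one feature among many latents, or spread it over latents that are meaningful only in combination. Since wide layers are universal approximators, some width is enough to read any injective code. The question is how much.

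Existing theory for superposition mostly allows one linear probe per output. (Garg et al., 2026) show that such probes need roughly $k^2$ dimensions to read *every* $k$-sparse input. For typical inputs, $O(k\ln N)$ dimensions suffice (Fletcher et al., 2009; Vompa, 2026), and (Li et al., 2026) find sharp constants for a layer of threshold gates. (O'Neill et al., 2025) prove that SAE encoders cannot perform exact sparse inference in general.

In statistics, $2k\ln(N/k)$ is a conjectured computational threshold for sparse regression (Gamarnik & Zadik, 2022), far above the information-theoretic one (Reeves et al., 2019). (Bandeira et al., 2022) show that thresholding achieves approximate recovery above it. They also prove a lower bound for a related testing problem, whose constant approaches 2 as $\ln k/\ln N\to0$. That bound concerns low-degree polynomials in the pair $(F,x)$. It does not apply to a trained network, whose weights may result from unlimited computation on $F$.

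## 2. Contributions

We study independent binary features with $k=N^\theta$ active on average, and measure success by squared error.

1. For Rademacher dictionaries, we prove that the bitrate of one-hidden-layer networks with linear output is exactly half a nat, or about $0.72$ bits, per dimension. At any higher rate, the converse allows width and weights up to $\exp(N^\gamma)$ for some $\gamma>0$. It uses no complexity assumption. (See Theorem 1.)

2. Beyond that rate, we find the exponent of the largest fraction of variance these networks can explain. One neuron attains it.

3. At every fixed bitrate above half a nat, we construct noiseless codes that obey the same converse but are decoded exactly by deeper networks of polynomial size. (See Theorem 2.)

In this model, then, the closing suggestion of (Anonymous) is a theorem for encoders with fixed thresholds. At one bit per dimension, no linear probe on the latents of such an SAE recovers any feature, within the size limit above. To our knowledge, this is the first sharp average-case converse for decoding superposition codes by networks of superpolynomial width.

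## 3. Reading Features with Wide Networks

Fix $\theta\in(0,1)$ and $\beta>0$, and let $N\to\infty$. Put

$$k=N^\theta,\qquad p=k/N,\qquad \ell=\ln(1/p),\qquad d=(\beta+o(1))\,k\ell .$$

The features $Y_1,\dots,Y_N$ are independent Bernoulli$(p)$ variables, and their code is $X=FY=\sum_jY_jf_j\in\mathbb R^d$. The entropy of $Y$ is $(1+o(1))k\ell$ nats, so $\beta$ is the number of dimensions per nat. We also write

$$\sigma^2=p(1-p),\qquad \tau^2=d/N,\qquad a=\tau/\sigma,\qquad \delta=(\ln N)/\sqrt d .$$

Here $a^2=(\beta+o(1))\ell$ is the signal-to-noise ratio of the matched filter $\langle f_i,X\rangle$.

For a fixed dictionary, the fraction of the variance of feature $i$ explained by a real-valued decoder $g$ is

$$R_i^2(g)=1-\sigma^{-2}\,\mathrm E\,(Y_i-g(X))^2 .$$

**Question 1.** *How large can $R_i^2(g)$ be when $g$ is a very wide one-hidden-layer network, designed with full knowledge of $F$?*

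Sections 3.1 and 3.2 define the dictionaries and decoders, and Section 3.3 states the answer. Sections 3.4 to 3.6 prove it. Section 3.7 compares shallow and deep decoders.

### 3.1. Regular Dictionaries

We use only the following properties of $F$. Matrix norms are operator norms.

**Definition 1.** *A sequence of dictionaries is **regular** if, for some constant $c>0$ and all large $N$:*

- **(R0)** *$F$ is a scalar multiple of an integer matrix with entries at most $2N$ in absolute value.*
- **(R1)** *$1-N^{-c}\le\|f_j\|\le1$, and $|\langle f_i,f_j\rangle|\le\delta$ for $i\ne j$.*
- **(R2)** *$\|\tau^2FF^T-I\|\le N^{-c}$.*
- **(R3)** *$\|\tau^2\sum_j(f_j\otimes f_j)f_j^T\|\le N^{-c}$.*
- **(R4)** *Let $\Gamma(\omega)=\frac1N\sum_j|e^{\mathrm i\langle\omega,f_j\rangle}-1|^2$. Whenever $\Gamma(\omega)\le c$, there is an $\omega'$ with $\|\omega'\|^2\le9d\,\Gamma(\omega)$ and $e^{\mathrm i\langle\omega',f_j\rangle}=e^{\mathrm i\langle\omega,f_j\rangle}$ for all $j$.*

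Conditions (R1) to (R3) describe an incoherent, nearly tight frame with little skew. Condition (R4) says that every approximate period of the code is close to an exact one.

**Proposition 1.** *Let $F$ have independent uniform entries in $\{\pm1/\sqrt d\}$. With probability $1-o(1)$, it satisfies (R0)–(R4) with a fixed $c>0$, and distinct sets of at most $2k$ features have distinct codes.*

The proof is in Appendix A.

### 3.2. Shallow Decoders

Following an idea of (Barron, 1993), we measure a decoder by its Fourier expansion. The **spectral norm** $\|g\|_A$ is the infimum of $\sum_m|c_m|$ over all finite expansions

$$g(x)=\sum_mc_me^{\mathrm i\langle\omega_m,x\rangle}$$

valid on the set of codes $F\{0,1\}^N$. The frequencies are unrestricted. This norm is subadditive and submultiplicative.

**Definition 2.** *A decoder $g$ is **$\gamma$-shallow** if $\|g\|_A\le\exp(N^\gamma)$.*

**Proposition 2.** *Assume (R0), and let $N$ be large. For any $w\in\mathbb R^d$ and any function $\varphi$,*

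$$\|\varphi(\langle w,\cdot\rangle)\|_A\le N\big(\sup|\varphi|+\mathrm{TV}(\varphi)\big),$$

*where the supremum and total variation are over the values that $\langle w,x\rangle$ takes on codes.*

See Appendix B. In particular, consider a network

$$g(x)=c_0+\sum_{m=1}^Mc_m\,\varphi(\langle w_m,x\rangle+b_m)$$

with threshold, ReLU, JumpReLU or GELU activation. If $M$ and the magnitudes of all parameters are at most $\exp(N^{\gamma/2})$, then $g$ is $\gamma$-shallow for large $N$. This describes a linear probe on the latents of an SAE. It remains $\gamma$-shallow if each neuron is replaced by a product of up to $N^{\gamma/3}$ neurons, which covers gated units.

### 3.3. The Threshold

For $0<\beta<2$, define the continuous, positive function

$$\kappa(\beta)=\begin{cases}1-\beta&:\ \beta\le2/3\\[2pt] (2-\beta)^2/(8\beta)&:\ \beta\ge2/3.\end{cases}$$

**Theorem 1.** *Let $F$ be regular. The following hold for all large $N$ and every feature $i$.*

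**(a)** *If $\beta>2$, a neuron of the form $g(x)=\mathbf 1[\langle f_i,x\rangle\ge t]$ has $R_i^2(g)\ge1-N^{-\Omega(1)}$.*

**(b)** *If $\beta<2$, then for every $\eta>0$ there is a constant $\gamma>0$ such that every $\gamma$-shallow decoder satisfies*

$$R_i^2(g)\le p^{\kappa(\beta)-\eta}.$$

*So does every polynomial in $x$ of degree at most $N^\gamma$, whatever its coefficients.*

**(c)** *If $\beta<2$, an affine function of one neuron $\mathbf 1[\langle f_i,x\rangle\ge t]$ has $R_i^2\ge p^{\kappa(\beta)+o(1)}$.*

Parts (a) and (c) are standard tail calculations. The substance is (b). One consequence limits what can be gained by splitting a feature among latents.

**Corollary 1.** *In the setting of (b), assign at most $\exp(N^{\gamma/2})$ threshold neurons to feature $i$. Let $n(x)$ count those that fire, and suppose $n\le K$ on all codes and $n\not\equiv0$. Then the precision $\mathrm E[Y_in]/\mathrm E[n]$ and the recall $\mathrm P(n\ge1\mid Y_i=1)$ have product at most $2Kp^{\kappa(\beta)-\eta}$.*

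*Proof.* Let $t$ be the precision, $s$ the recall, and $g=tn/K$. Since $n^2\le Kn$,

$$\mathrm E(Y_i-g)^2\le p-(t/K)\,\mathrm E[Y_in]\le p(1-ts/K).$$

By (b), $ts/K\le p+p^{\kappa(\beta)-\eta}$. $\square$

The function $\kappa$ enters through an elementary identity. Suppose $A^2=\beta'\ell$ with $A>0$ and $\beta'<2$. Put $v=\ell/A-A/2>0$ and $w=\min(v,A)$. Then

$$p\,e^{A^2-(A-w)^2/2}=p^{\kappa(\beta')}\ge e^{-v^2/2}.\tag{1}$$

Indeed, $e^{-v^2/2}=p\,e^{A^2-(A-v)^2/2}$, and $v\le A$ exactly when $\beta'\ge2/3$.

### 3.4. A Small Substitute for a Feature

Let $\chi_j=(Y_j-p)/\sigma$. The products $\chi_T=\prod_{j\in T}\chi_j$ are an orthonormal basis for functions of $Y$. For $h=\sum_T\hat h(T)\chi_T$ and $\rho\ge1$, put

$$\|h\|_\rho^2=\sum_T\rho^{2|T|}\hat h(T)^2\ \ge\ \mathrm E\,h^2 .$$

Our main step is to find a function of very small norm that polynomials in $X$ cannot distinguish from $\chi_i$.

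**Proposition 3.** *Let $F$ be regular, $\beta<2$ and $\eta>0$. There is a $\rho\in(1,2]$ such that the following holds for every sufficiently small $\gamma_0>0$ and all large $N$, with $D=\lfloor N^{\gamma_0}\rfloor$. For each $i$, there is a function $h(Y)$ with $\|h\|_\rho^2\le p^{\kappa(\beta)-\eta}$ and*

$$\mathrm E[(\chi_i-h)\,P(X)]=0$$

*for every polynomial $P$ of degree at most $D$.*

Bounding low-degree estimators by an orthogonal expansion in the hidden variables is a method of (Sohn & Wein, 2025), building on (Schramm & Wein, 2022). In our setting $F$ is fixed and there is no noise, so $h$ must be built from the features alone.

Informally, there are two ways to imitate the presence of a feature. We can switch it on, or we can bias the other features so that their sum drifts along its codeword. Appendix C finds a mixture of the two with squared norm about $p^{\kappa(\beta)}$. The drift is only approximately a translation, and its error consists of similar terms for the other features. Appendix D shows that correcting these errors is a contraction when $\beta<2$.

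### 3.5. From Polynomials to Networks

A threshold neuron is not close enough to any polynomial of degree $D$ for Proposition 3 to apply directly. The weight $\rho>1$ lets us handle its high frequencies separately.

**Proposition 4.** *If $\eta<\kappa(\beta)$ and $\gamma_0$ is small enough, then for large $N$ the function $h$ of Proposition 3 satisfies*

$$\sup_{\omega\in\mathbb R^d}\big|\mathrm E[(\chi_i-h)\,e^{\mathrm i\langle\omega,X\rangle}]\big|\le\exp(-D^{1/3}).$$

*Proof.* We have $\|\chi_i-h\|_\rho\le3$. Put $\lambda_j=\sigma^2|e^{\mathrm i\langle\omega,f_j\rangle}-1|^2$ and $\lambda=\sum_j\lambda_j=\sigma^2N\,\Gamma(\omega)$.

Suppose first that $\lambda>\sqrt D$. The function $e^{\mathrm i\langle\omega,X\rangle}$ is a product over $j$. In the basis $\{1,\chi_j\}$, the coefficients of the $j$th factor have squared moduli $1-\lambda_j$ and $\lambda_j$. By Cauchy–Schwarz, the expectation has modulus at most

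$$3\prod_j(1-\lambda_j+\rho^{-2}\lambda_j)^{1/2}\le3\exp\big(-(1-\rho^{-2})\sqrt D/2\big).$$

Now suppose that $\lambda\le\sqrt D$. Then $\Gamma(\omega)=o(1)$, so by (R4) we may assume $\|\omega\|^2\le9a^2\sqrt D$. Write

$$V=\langle\omega,X-\mathrm EX\rangle=\sum_js_j(Y_j-p),\qquad s_j=\langle\omega,f_j\rangle,$$

and let $m=2D+2$. By (R1), any $m$ codewords have a Gram matrix of norm at most $1+m\delta\le2$. So the $m$ terms with largest $|s_j|$ contribute at most $\sqrt{2m}\,\|\omega\|$ to $|V|$, and each remaining term is bounded by $\sqrt{2/m}\,\|\omega\|$. By (R2), the remaining terms have total variance at most $2\|\omega\|^2/a^2$. Bernstein's inequality therefore gives $\|V\|_{L^m}=O(\sqrt m\,\|\omega\|)$.

It follows that $e^{\mathrm iV}$ differs in $L^2$ from its Taylor polynomial of degree $D$ by at most

$$\frac{\|V\|_{L^m}^{D+1}}{(D+1)!}\le\big(O(aD^{-1/4})\big)^{D+1}\le e^{-D}.$$

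The Taylor polynomial is orthogonal to $\chi_i-h$, so the expectation has modulus at most $3e^{-D}$. $\square$

*Proof of Theorem 1(b).* We may assume $\eta<\kappa(\beta)$. Apply Propositions 3 and 4 with $\eta/2$, and take $\gamma=\gamma_0/4$. Let $\tilde g=(g(X)-p)/\sigma$. If $g$ is $\gamma$-shallow, summing over its Fourier expansion gives

$$|\mathrm E[(\chi_i-h)\tilde g]|\le\sigma^{-1}(e^{N^\gamma}+1)\,e^{-D^{1/3}}\le p .$$

If $g$ is a polynomial of degree at most $N^\gamma$, the left side is zero. In both cases,

$$R_i^2(g)=2\,\mathrm E[\chi_i\tilde g]-\mathrm E\tilde g^2\le2\,\mathrm E[h\tilde g]-\mathrm E\tilde g^2+2p\le\mathrm Eh^2+2p\le p^{\kappa(\beta)-\eta}.\qquad\square$$

### 3.6. One Neuron Attains the Bound

*Proof of Theorem 1(a) and (c).* Write

$$V=a\langle f_i,X-\mathrm EX\rangle=a\|f_i\|^2(Y_i-p)+W .$$

The crosstalk $W$ is independent of $Y_i$. It is a sum of independent centered terms bounded by $a\delta$, and its variance is $1+o(1)$ by (R2). When $t\to\infty$ and $ta\delta\to0$, Bernstein's inequality and Kolmogorov's converse (Ledoux & Talagrand, 1991, Lemma 8.1) give

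$$\mathrm P(\pm W\ge t)=\exp\big(-(1+o(1))t^2/2\big).$$

If $\beta>2$, choose $\epsilon\in(0,1)$ with $(1-\epsilon)^2\beta>2$, and threshold $V$ at $(1-\epsilon)a$. An active feature is missed with probability $p^{\Omega(1)}$, and an inactive one is reported with probability $p^{1+\Omega(1)}$. This proves (a).

If $\beta<2$, take $A=a$ in (1) and let $J=\mathbf 1[V\ge a+w]$. Given $Y_i=1$ and $Y_i=0$ respectively, this neuron fires with probabilities

$$q_1=e^{-w^2/2+o(\ell)},\qquad q_0=e^{-(a+w)^2/2+o(\ell)}.$$

Since $w\le v$, we have $\operatorname{Var}J\le pq_1+q_0\le q_0e^{o(\ell)}$. By (1), the best affine function of $J$ has

$$R_i^2=\frac{\sigma^2(q_1-q_0)^2}{\operatorname{Var}J}\ge p\,e^{a^2-(a-w)^2/2+o(\ell)}=p^{\kappa(\beta)+o(1)}.\qquad\square$$

### 3.7. Comparison with Deep Decoders

For a Rademacher dictionary, the code almost always determines $Y$, by Proposition 1. The obstruction in Theorem 1 is therefore computational. Extending it to all polynomial-size circuits would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

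One might hope that any code too efficient for an SAE is also useless to every network of reasonable size. The next result rules this out in the noiseless model.

**Theorem 2.** *For every $\theta\in(0,1)$ and $\beta>0$, there is a regular sequence of dictionaries for which $Y$ can be recovered from the exact value of $X$ in polynomial time whenever at most $2k$ features are active. In particular, a threshold network of polynomial size and unrestricted depth recovers $Y$ with probability at least $1-e^{-k/3}$.*

The dictionary conceals a Reed–Solomon parity-check matrix in the residues of its entries; see Appendix A. For $\beta<2$, Theorem 1(b) applies to the same dictionary.

## 4. Conclusions and Future Work

On a random superposition code with independent features, widening a single hidden layer does not raise its bitrate until the network has stretched-exponential size. Below half a nat per dimension, one neuron per feature is enough in squared error. Above it, polynomial width does not even improve the exponent of the variance explained.

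Some hypothesis on the dictionary is necessary. Divide the features evenly into $\lfloor d/3\rfloor$ groups, give each group three coordinates, and use distinct codewords $(1,\cos t_j,\sin t_j)/\sqrt2$ within each group. Some linear functional is positive on $f_i$ and negative on the rest of its group. The resulting neuron never fires falsely, and it fires whenever $i$ is the only active member. Thus $R_i^2\to1$ for every $\beta$.

The results have other limits. They are asymptotic, and $\gamma$ is small. They concern independent features and squared error, whereas the experiments of (Anonymous) concern exact recovery of sets of fixed size. The converse does not cover a top-$k$ operation across the whole layer, or a further threshold after the linear output. The decoder in Theorem 2 relies on precise arithmetic. Extending the converse to top-$k$ layers, and finding a separation that survives constant relative noise, are natural next problems.

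## 5. Impact Statement

This is a theoretical study. Its main practical message is one of caution: the failure of a large SAE to find a feature does not show that a network cannot use that feature.

## A. Proofs of Proposition 1 and Theorem 2

Both dictionaries come from one construction. Let $2\le q\le2N$ be an integer, and let $S$ be a $d\times N$ matrix with entries $s_{mj}\in\{0,\dots,q-1\}$. Put $v_{mj}=(s_{mj}/q)(1-s_{mj}/q)$. Call $S$ **balanced** if:

1. For some constant $\bar v\in[1/6,1/4]$, every row and column of $(v_{mj})$ has average within $N^{-\Omega(1)}$ of $\bar v$.
2. For every $n\in\mathbb Z^d$, either $n^TS\equiv0\pmod q$, or $\frac1N\sum_j\cos(2\pi(n^TS)_j/q)\le1/2$.

Let $B$ have independent entries, equal to $s_{mj}/q-1$ with probability $s_{mj}/q$ and to $s_{mj}/q$ otherwise. These entries are centered, are bounded by 1, and have variances $v_{mj}$. Write $B_j$ for the columns, and put $\nu=\max_j\|B_j\|\le\sqrt d$.

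**Lemma 1.** *If $S$ is balanced, then $F=B/\nu$ satisfies (R0)–(R4), for a fixed $c>0$, with probability $1-o(1)$.*

*Proof.* The matrix $qB$ gives (R0). By Hoeffding's inequality, with high probability every $\|B_j\|^2/(d\bar v)$ is within $N^{-\Omega(1)}$ of 1, and $|\langle B_i,B_j\rangle|=O(\sqrt{d\ln N})$ for all $i\ne j$. This gives (R1).

For (R2) and (R3), we may therefore replace $f_j$ by $B_j/\sqrt{d\bar v}$. These vectors are independent, with norms $O(1)$ and covariances of norm $O(1/d)$. The expectation of $\tau^2FF^T$ is within $N^{-\Omega(1)}$ of $I$. The expectation of the tensor in (R3) is diagonal and has norm $O(d^{-1/2})$.

We use the matrix Bernstein inequality (Tropp, 2012). A sum of independent centered matrices of polynomial dimensions and norm $O(1)$, whose two variance matrices have norm at most $s$, has norm $O(\sqrt{s\ln N}+\ln N)$ with high probability. For both $\sum_jf_jf_j^T$ and $\sum_j(f_j\otimes f_j)f_j^T$ we can take $s=O(N/d)$. For the second sum, this uses

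$$\mathrm E\langle f_j,Mf_j\rangle^2=O(\mathrm E\|Mf_j\|^2)=O(\|M\|_{\mathrm{Frob}}^2/d).$$

After multiplication by $\tau^2$, both deviations are $O(\tau\sqrt{\ln N})$, which proves (R2) and (R3).

For (R4), let $\phi(x)=\max(0,x^2-x^4/12)$. Consider the averages over $j$ of $\cos\langle t,B_j\rangle$ for $t\in[0,2\pi q]^d$, and of $\phi(\langle e,B_j\rangle)$ for unit vectors $e$. The summands are bounded and $O(\sqrt d)$-Lipschitz in the parameter. Both parameter sets have $1/N$-nets of size $e^{O(d\ln N)}=e^{o(N)}$. By Hoeffding's inequality, with high probability all these averages are within $o(1)$ of their expectations. By periodicity, this holds for every $t\in\mathbb R^d$.

Suppose $\Gamma(\omega)\le c$. Write $t=\omega/\nu=2\pi n+t'$, with $n\in\mathbb Z^d$ and $\|t'\|_\infty\le\pi$. Put $\Phi_j=\mathrm Ee^{\mathrm i\langle t',B_j\rangle}$, with $t'$ held fixed in the expectation. Then

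$$\frac1N\sum_j\operatorname{Re}\big(e^{2\pi\mathrm i(n^TS)_j/q}\,\Phi_j\big)\ge1-c.\tag{2}$$

The numbers $V_j=\sum_mv_{mj}t_m'^2$ are at most $\|t'\|^2/4$ and have average at least $\|t'\|^2/7$. Also,

$$|\Phi_j|^2=\prod_m\big(1-2v_{mj}(1-\cos t'_m)\big)\le e^{-2V_j/5}.$$

By (2) and concavity, $c\ge\frac47(1-e^{-\|t'\|^2/20})$. For small $c$, this gives $\|t'\|^2=O(c)$ and $|\Phi_j-1|\le V_j/2=O(c)$. Now (2) and balance force $n^TS\equiv0$. Hence $\omega'=\nu t'$ has the same phases as $\omega$.

Finally, for a unit vector $e$, the variable $W=\langle e,B_j\rangle$ satisfies $\mathrm EW^4\le3(\mathrm EW^2)^2+\mathrm EW^2\le2\,\mathrm EW^2$. The average of $\mathrm E\phi(W)$ over $j$ is thus at least $\frac56\cdot\frac17>\frac19$. Since $|e^{\mathrm isx}-1|^2\ge s^2\phi(x)$ for $0\le s\le1$, we get $\Gamma(\omega)\ge\|t'\|^2/9\ge\|\omega'\|^2/(9d)$. $\square$

*Proof of Proposition 1.* With $q=2$, the all-ones matrix is balanced, and Lemma 1 produces the Rademacher dictionary.

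If $z\in\{0,\pm1\}^N$ has $m\ge1$ nonzero entries, then $\mathrm P(Fz=0)\le\min(1/2,m^{-1/2})^d$. There are at most $(2N)^m$ such vectors. Splitting at $m=\sqrt k$, the union bound over $m\le4k$ is at most

$$4k\big((2N)^{\sqrt k}\,2^{-d}+(2N)^{4k}k^{-d/4}\big)=o(1).\qquad\square$$

*Proof of Theorem 2.* Choose a prime $q\in(N,2N]$ and put $t=2\lceil2k\rceil$. Independently choose uniform nonzero residues $c_1,\dots,c_N$ and uniform polynomials $P_1,\dots,P_d$ of degree less than $t$ over $\mathbb F_q$. Set $s_{mj}=c_jP_m(j)\bmod q$. Since $d/t\to\infty$, with high probability the $P_m$ are nonzero and span all polynomials of degree less than $t$.

Each column of $S$ has independent uniform entries, so Hoeffding's inequality gives the column condition with $\bar v=1/6$. For a fixed nonzero $P$, all but at most $t$ of the values $c_jP(j)$ are independent uniform nonzero residues. There are only $q^t=e^{O(k\ln N)}$ polynomials. Hoeffding's inequality and a union bound therefore give both the row condition and condition 2. So $S$ is balanced with high probability, and Lemma 1 supplies a regular $F$.

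The integer vector $q\nu X$ is congruent to $SY$ modulo $q$. Linear algebra then gives the power sums $\sum_jY_jc_j\,j^{m}\bmod q$ for $0\le m<t$. From these, the Berlekamp–Massey algorithm recovers any $Y$ of weight at most $t/2$ in polynomial time (Massey, 1969).

Each coordinate of $X$ takes polynomially many values, so a layer of thresholds converts $X$ to bits, and a polynomial-size circuit does the rest. By a Chernoff bound, more than $2k$ features are active with probability at most $e^{-k/3}$. $\square$

## B. Proof of Proposition 2

After rescaling, the codes are integer vectors with entries bounded by $2N^2$. Fix a halfspace. There is a pair $(w,b)$ for which $\langle w,x\rangle-b$ is at least $1$ on the codes inside it and at most $-1$ on the others. Applying Cramer's rule to a basic solution of this system and clearing denominators, we may take $(w,b)$ integral, with entries at most $(d+1)!\,(2N^2)^{d+1}$ in absolute value.

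On codes, $\langle w,x\rangle-b$ is now an integer in $[-K,K]$, where $\ln K=O(d\ln N)$. The indicator of an interval in $\mathbb Z/(2K+1)$ has Fourier coefficients $O(1/(1+|m|))$ for $|m|\le K$. So the indicator of the halfspace has spectral norm $O(\ln K)\le N$.

Now list the values of the given neuron's linear functional on codes in increasing order. The neuron equals its value at the first of these, plus a sum of halfspace indicators weighted by the successive increments of $\varphi$. The triangle inequality finishes the proof. $\square$

## C. An Identity for One Feature

We give polynomials and power series the Hilbert norm of (Bargmann, 1961). Each variable $x_m$ has a **weight** $w_m>0$. Distinct monomials are orthogonal, and

$$\Big\|\prod_mx_m^{n_m}\Big\|^2=\prod_mn_m!\,w_m^{2n_m}.$$

Define the power series

$$U(z)=\frac{\mathrm E[\chi_je^{azY_j}]}{\mathrm E[e^{azY_j}]}=\frac{\sigma(e^{az}-1)}{1-p+pe^{az}}=\tau z+O(z^2).$$

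**Lemma 2.** *Give $z$ weight $\rho\ge1$. Suppose $\beta'=\rho^2a^2/\ell<2$, and put $\Delta=3p^{\kappa(\beta')/2}$. For large $N$, there are power series $\alpha=\sum\alpha_nz^n$ and $\psi=\sum\psi_nz^n$ with*

$$U=\alpha+\psi U,\qquad\|\alpha\|,\|\psi\|\le\Delta .$$

*Moreover, $\alpha_0=0$, $\alpha_1=\tau(1-\psi_0)$, and $|\alpha_n|\le\tau na^{n-1}$.*

*Proof.* Let $Z$ be a standard Gaussian. The map taking $\varphi$ to the series $\mathrm E\varphi(Z+z/\rho)$ sends the $n$th Hermite polynomial to $(z/\rho)^n$. It is therefore an isometry from Gaussian $L^2$ to our norm.

Take $A=\rho a$ and $v$ as in (1), and let $b(z)$ be the image of $\mathbf 1[x\le v]$. A Gaussian change of measure shows that $e^{az}b(z)$ is the image of $e^{Ax-A^2/2}\mathbf 1[x\le v+A]$. By (1) and the Gaussian tail bound,

$$\|1-b\|^2=\mathrm P(Z>v)\le p^{\kappa(\beta')},\qquad p\,\|e^{az}b\|^2=p\,e^{A^2}\,\mathrm P(Z\le v-A)\le p^{\kappa(\beta')}.$$

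Set

$$\alpha=\sigma(e^{az}-1)b,\qquad\psi=1-(1-p+pe^{az})b=(1-b)-(p/\sigma)\alpha .$$

Then $(1-\psi)U=\alpha$. Since $\|b\|\le1$ and $\kappa\le1$, we have $\|\alpha\|\le2p^{\kappa(\beta')/2}$ and $\|\psi\|\le\Delta$. The remaining claims follow because $b(0)=1-\psi_0$, every coefficient of $b$ is at most 1 in absolute value, and $a\ge1$. $\square$

## D. Proof of Proposition 3

For a multilinear polynomial $H(u_1,\dots,u_N)$, let $h=H(\chi_1,\dots,\chi_N)$. If each $u_j$ has weight $\rho$, then $\|H\|=\|h\|_\rho$. By independence,

$$\mathrm E[h\,e^{a\langle\xi,X\rangle}]=\mathrm E[e^{a\langle\xi,X\rangle}]\cdot H\big(U(\langle f_1,\xi\rangle),\dots,U(\langle f_N,\xi\rangle)\big).$$

Comparing Taylor coefficients in $\xi\in\mathbb R^d$, it suffices to find an $H$ of small norm with

$$H\big(U(\langle f_1,\xi\rangle),\dots,U(\langle f_N,\xi\rangle)\big)=U(\langle f_i,\xi\rangle)+O(\|\xi\|^{D+1}).\tag{3}$$

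We build a space $\mathcal H$ of formal expressions and a bounded map $\mathcal P$ from $\mathcal H$ to multilinear polynomials. We then show that the error made by $\mathcal P$ is described by an operator close to the identity, and invert that operator.

### D.1. Conventions

Choose $\rho\in(1,2]$ with $\rho^2\beta<2$ and $\kappa(\rho^2\beta)>\kappa(\beta)-\eta/2$. Take $\alpha,\psi,\Delta$ from Lemma 2, and let $r=\lceil6/\theta\rceil$.

A quantity is **moderate** if it is at most $D^C$ for large $N$, and **small** if it is at most $D^CN^{-c'}$. Here $C$ and $c'>0$ are constants *independent of $\gamma_0$*. We apply these words to operators through their norms. Only finitely many such constants occur, so all small quantities tend to zero once $\gamma_0$ is sufficiently small.

The number $a$ is moderate. The numbers $\tau$, $\Delta$, $d\delta^3$ and $\delta N^{1/r}$ are small, and $N\delta^r\le1$.

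Let $F_n$ be the matrix with columns $f_j^{\otimes n}$. By (R2), $\|F_1\|^2\le2/\tau^2$. By (R1), $\|F_n\|^2\le1+N\delta^n$. Hence

$$\tau\|F_n\|\text{ is moderate for }n\ge1\text{ and small for }n\ge3,\qquad\|F_r\|^2\le2.\tag{4}$$

We use two standard facts about polynomials of degree at most $D$. Products are truncated at that degree.

- **(F1)** Let $x$ be a block of variables of common weight $w$. Then $\|\nabla_xP\|\le w^{-1}\sqrt D\,\|P\|$, and $\|\langle x,V\rangle\|\le w\sqrt D\,\|V\|$ for vector-valued $V$. The first bound is a calculation on monomials, and the second is its adjoint.
- **(F2)** With unit weights, a linear substitution $P(x)\mapsto P(Mx')$ has norm at most $\max(1,\|M\|)^D$. Indeed, $\|\langle T,x^{\otimes n}\rangle\|^2=n!\,\|T\|_{\mathrm{Frob}}^2$ for a symmetric tensor $T$.

### D.2. A Space of Formal Expressions

Introduce independent variables $\xi\in\mathbb R^d$ and $u,z\in\mathbb R^N$. Give $\xi$ and $u$ weight $D$, and give $z$ weight $\rho$. Let $\mathcal H$ be the span of the monomials of total degree at most $D$ of the form

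$$\xi^{m}\prod_ju_j^{b_j}z_j^{n_j},\qquad b_j\in\{0,1\},\quad n_j\in\{0\}\cup\{r,r+1,\dots\},$$

where $m$ is a multi-index. Say that $j$ is **occupied** in such a monomial if $b_j+n_j>0$. Let $Q_j$ be the orthogonal projection onto the monomials in which $j$ is occupied. Then $\sum_jQ_j\preceq DI$.

For a power series $\varphi(z)$, let $\varphi[j]$ be the expression obtained by replacing $z^n$ with $\langle f_j,\xi\rangle^n$ when $n<r$, and with $z_j^n$ when $n\ge r$.

The **value** of an expression $G$, written $\operatorname{val}G$, is the power series in $\xi$ obtained by substituting

$$z_j=\langle f_j,\xi\rangle,\qquad u_j=U(\langle f_j,\xi\rangle),$$

taken modulo terms of degree greater than $D$. Truncating an expression at degree $D$ does not change its value.

Define $\mathcal PG$ by substituting $z_j=\langle f_j,\xi\rangle$, then $\xi=\tau Fu$, and keeping the multilinear part of the resulting polynomial in $u$. In the output of $\mathcal P$, the variables $u_j$ have weight $\rho$.

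**Lemma 3.** $\|\mathcal P\|\le3$.

*Proof.* First substitute $z_j=\langle f_j,\zeta\rangle$, where $\zeta\in\mathbb R^d$ is a new block of weight $\rho$. This acts only on the $z$ variables. We bound its norm using the Gram matrix of the images of the normalized monomials in $z$.

The inner product of two products of linear forms is a permanent. Grouping its terms, the entry indexed by exponent vectors $n,n'$ is

$$\sum_K\frac{\prod_j\sqrt{n_j!\,n'_j!}}{\prod_{j,l}K_{jl}!}\prod_{j,l}\langle f_j,f_l\rangle^{K_{jl}},$$

where $K$ ranges over nonnegative integer matrices with row sums $n$ and column sums $n'$. If the off-diagonal entries of $K$ sum to $t$, its term has absolute value at most $(D\delta)^t$.

Fix $n$. The off-diagonal part of $K$ determines both $K$ and $n'$. Each nonzero column outside the support of $n$ has sum at least $r$, so there are at most $t/r$ such columns. We can choose a list containing them in at most $N^{t/r}$ ways, and then place the $t$ off-diagonal units in at most $(2D^2)^t$ ways. Each absolute row sum of the Gram matrix is therefore at most

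$$\sum_{t\ge0}\big(2D^3\delta N^{1/r}\big)^t\le2 .$$

So the first substitution has norm at most $\sqrt2$.

Next substitute $(\zeta,\xi,u)=(\tau Fu,\tau Fu,u)$. After rescaling all variables to unit weight, the matrix of this substitution has squared norm at most

$$(1+N^{-c})(1+\rho^2/D^2)+\rho^2/D^2\le1+1/D .$$

By (F2), this step has norm at most $\sqrt e$. Keeping the multilinear part is an orthogonal projection, and $\sqrt{2e}<3$. $\square$

### D.3. Translation

Define a formal gradient $\tilde\nabla:\mathcal H\to\mathcal H\otimes\mathbb R^d$ by the product rule. It treats $u$ as constant, acts on $\xi$ as usual, and sends $z_j^n$ to $n\,(z^{n-1})[j]\,f_j$. After substituting $z_j=\langle f_j,\xi\rangle$, it becomes the ordinary gradient in $\xi$.

The operator $\tilde\nabla$ is moderate. To see this, split it into three parts.

- The derivative in $\xi$ is moderate by (F1).
- The derivatives of powers $z_j^n$ with $n>r$ preserve the set $\{j:n_j>0\}$. On each of the orthogonal subspaces where this set is fixed, they form a sum of at most $D$ operators of norm at most $\sqrt D$.
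- The remaining part is $G\mapsto r\sum_j\langle f_j,\xi\rangle^{r-1}G_j\,f_j$, where $G_j$ is the coefficient of $z_j^r$ in $G$. We have $\sum_j\|G_j\|^2\le D\|G\|^2$. By (4), the tensor $\sum_jG_j\,f_j^{\otimes r}$ has squared norm at most $2D\|G\|^2$. Contracting $r-1$ of its indices with $\xi$ is moderate by (F1).

Let $\mathcal Y$ be the space of polynomials of degree at most $D$ in a new block $y\in\mathbb R^d$. Give $y$ weight $1/\mu$, where $\mu=1+\sqrt D\,\|\tilde\nabla\|$ is moderate. By (F1), $\nabla_y$ is moderate, and $\langle y,\tilde\nabla\rangle$ has norm at most 1 on $\mathcal H\otimes\mathcal Y$. Thus

$$\mathcal TG=\sum_{n\ge0}\frac{\langle y,\tilde\nabla\rangle^n}{n!}\,(G\otimes1)$$

satisfies $\|\mathcal T\|\le e$ and $\mathcal TG|_{y=0}=G$. After substituting $z_j=\langle f_j,\xi\rangle$, Taylor's formula shows that $\mathcal T$ replaces $\xi$ by $\xi+y$ and leaves $u$ fixed.

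### D.4. The Error Made by $\mathcal P$

Define $C_j$ on monomials $G\in\mathcal H$ by

$$C_jG=\begin{cases}(\alpha[j]+\psi[j]\,u_j)\,G&:\ j\text{ is unoccupied}\\ u_jG&:\ b_j=0,\ n_j>0\\ 0&:\ b_j=1.\end{cases}$$

By Lemma 2, $C_j$ multiplies the value of any monomial with $b_j=0$ by $U(\langle f_j,\xi\rangle)$.

On $\mathcal H\otimes\mathcal Y$, put $\partial_j=\langle f_j,\nabla_y\rangle$. The operators $C_j$, the operators $\partial_j$, and multiplication by the coordinates of $\xi$ all commute. Indeed, $C_j$ does not change the state of any other index, and none of these operators lowers degree in $\mathcal H$. Define $\mathcal K:\mathcal H\to\mathcal H$ by

$$\mathcal KG=\Big[\prod_j(1+\tau C_j\partial_j)\;e^{-\langle\xi,\nabla_y\rangle}\,\mathcal TG\Big]_{y=0}.$$

**Lemma 4.** *For every $G\in\mathcal H$, we have $\operatorname{val}\mathcal KG=\operatorname{val}\mathcal PG$.*

*Proof.* Let $G$ be a monomial. After substituting $z_j=\langle f_j,\xi\rangle$, it has the form $u^TP(\xi)$, where $u^T=\prod_{j\in T}u_j$. Reading off the multilinear coefficients of $P(\tau Fu)$ gives

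$$\mathcal PG=\sum_{J\cap T=\emptyset}\tau^{|J|}\,u^{J\cup T}\,\Big[\prod_{j\in J}\partial_j\,P(y)\Big]_{y=0}.\tag{5}$$

On the other hand, every monomial of $e^{-\langle\xi,\nabla_y\rangle}\mathcal TG$ has $u$-part $u^T$. The two translations cancel, so this expression has the same value as $u^TP(y)$. Now expand the product in $\mathcal K$ as a sum over sets $J$. The operator $\prod_{j\in J}C_j$ gives zero if $J$ meets $T$. Otherwise, it multiplies the value by $\operatorname{val}u^J$. The result is the value of (5). $\square$

**Lemma 5.** $\|\mathcal K-I\|\le1/2$.

*Proof.* Put $R_j=\tau C_j\partial_j$. We will show that

$$\mathcal A=\sum_j\log(1+R_j)-\langle\xi,\nabla_y\rangle$$

is small. By commutativity, $\mathcal KG-G=[(e^{\mathcal A}-1)\mathcal TG]_{y=0}$, so this proves the lemma.

By (R2), $\sum_j\tau^2\partial_j^*\partial_j$ is moderate. Cauchy–Schwarz then gives, for any operators $S_j,S_j'$,

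$$\Big\|\sum_jS_jS_j'\,\tau\partial_j\Big\|\le(\text{moderate})\cdot\Big\|\sum_jS_jS_j^*\Big\|^{1/2}\max_j\|S_j'\|.\tag{6}$$

Split $C_j=L_j+M_j+O_j$, where $L_j$ is multiplication by $\sum_{n=1}^{r-1}\alpha_n\langle f_j,\xi\rangle^n$, and

$$M_j=(C_j-L_j)(1-Q_j),\qquad O_j=(C_j-L_j)Q_j .$$

*The terms $M_j$.* On monomials where $j$ is unoccupied, $M_j$ multiplies by $\sum_{n\ge r}\alpha_nz_j^n+\psi[j]u_j$. Such monomials contain neither $z_j$ nor $u_j$, so norms in those variables simply multiply. The factors involving $\xi$ have degree less than $r$ and are controlled by (F1). Thus $\|M_j\|$ is at most $\Delta$ times a moderate quantity. The range of $M_j$ lies in that of $Q_j$, so

$$\sum_jM_jM_j^*\preceq\max_j\|M_j\|^2\sum_jQ_j$$

is small. By (6), $\sum_j\tau M_j\partial_j$ is small.

*The terms $O_j$.* Each is moderate and satisfies $O_j=Q_jO_jQ_j$. Hence $\sum_jO_jO_j^*$ is moderate, and

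$$\Big\|\sum_j\tau O_j\partial_j\Big\|=\Big\|\sum_jQ_j(\tau O_j\partial_j)Q_j\Big\|\le D\max_j\|\tau O_j\partial_j\|$$

is small, because $\tau$ is small.

*The terms $L_j$.* For $n<r$, the ratio $\alpha_n/\tau$ is moderate. By (4) and (F1), the map $(G_j)_j\mapsto\sum_jL_jG_j$ is moderate, and therefore so is $\sum_jL_jL_j^*$. Moreover,

$$\sum_j\tau L_j\partial_j=\sum_{n=1}^{r-1}\frac{\alpha_n}{\tau}\,\big\langle\xi^{\otimes n},\ \tau^2F_nF^T\,\nabla_y\big\rangle .$$

The term $n=1$ differs from $\langle\xi,\nabla_y\rangle$ by a small operator, by (R2) and $|\alpha_1/\tau-1|\le\Delta$. The term $n=2$ is small by (R3). The terms $n\ge3$ are small by (4).

Together, these bounds show that $\sum_jR_j-\langle\xi,\nabla_y\rangle$ is small and that $\sum_jC_jC_j^*$ is moderate. In particular, $\max_j\|R_j\|$ is small, so the logarithms are given by their power series. For $n\ge2$, write $R_j^n=C_jR_j^{n-1}\tau\partial_j$. By (6),

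$$\Big\|\sum_jR_j^n\Big\|\le(\text{moderate})\cdot\max_j\|R_j\|^{n-1},$$

with a factor independent of $n$. Summing over $n\ge2$ shows that $\mathcal A$ is small. $\square$

### D.5. Conclusion of the Proof

Let $G_0=C_i1$, the truncation of $\alpha[i]+\psi[i]u_i$. Its value is $U(\langle f_i,\xi\rangle)$, and its norm is at most $\Delta$ times a moderate quantity. By Lemma 5, $\mathcal K$ has an inverse of norm at most 2. Put

$$H=\mathcal P\mathcal K^{-1}G_0 .$$

By Lemma 4, $\operatorname{val}H=\operatorname{val}G_0$, which is (3). By Lemma 3,

$$\|H\|^2\le36\,\|G_0\|^2\le D^C\,p^{\kappa(\rho^2\beta)+o(1)},$$

where $C$ does not depend on $\gamma_0$. Since $D\le N^{\gamma_0}$ and $p=N^{-(1-\theta)}$, this is at most $p^{\kappa(\beta)-\eta}$ when $\gamma_0$ is sufficiently small. $\square$
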